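# Semantic Caching with Arbitrarily Many Queries: From Curvature Guarantees to Sharp Learning Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic cache lowers the cost of serving a large language model (LLM) by answering a query with the stored response to a similar one. Liu et al. learn a cache of $k$ out of $m$ queries with offline suboptimality $\tilde O(\sqrt{m/n})$ and online regret $\tilde O(\sqrt{mT})$. Both are measured against $(e^\beta-1)/\beta$ times the optimal loss, where $\beta$ measures curvature. We determine how far these guarantees can be improved. Against the same benchmark, the minimax rates are $\Theta(\sqrt{k/n})$ and $\Theta(\sqrt{kT})$, with no dependence on $m$, and polynomial-time algorithms attain them. We then find the smallest approximation factor that is exact at $\beta=0$ and can be learned independently of $m$. It is $1+\beta/2$ for arbitrary distances, and an explicit curve bounded by $\sqrt2$ for Euclidean embeddings. The transition is abrupt: against $1+s\beta$ with any $s<1/2$, the rates become $\tilde\Theta(\sqrt{m/n})$ and $\tilde\Theta(\sqrt{mT})$. We also find the exact threshold when the learner pays for its own reuse decisions.

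## I. Introduction

An LLM service receives an enormous variety of prompts and can store responses to only a few. Semantic caching stretches this storage by reusing a response for nearby prompts, at the price of some mismatch. Which responses are worth storing depends on arrival probabilities and serving costs, and both must be learned.

Liu et al. [1] gave a learning framework for this problem. Their algorithms estimate the parameters of all $m$ queries and run reverse greedy, whose approximation factor is $\alpha_{\rm RG}(\beta)=(e^\beta-1)/\beta$. The resulting bounds are informative only after more than $m$ samples. Later work handles larger query spaces by assuming that costs vary smoothly with the embedding, and its rates deteriorate with the dimension [4], [5]. We ask instead:

*With no smoothness assumption, how good a semantic cache can be learned from an amount of data that does not grow with the number of queries?*

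### A. Our Contributions

**(1) Optimal Rates for the Original Benchmark:** We replace $m$ by the cache size $k$ in both learning bounds of [1], remove the logarithms, and prove matching lower bounds. Our algorithms rank queries by a single score and do not need to know $\beta$.

**(2) The Exact Approximation Threshold:** Let $\Lambda=\sqrt2$ for Euclidean distances, $\Lambda=2$ for metrics, and $\Lambda=\infty$ for arbitrary distances. Put $\alpha_\Lambda(0)=1$ and
$$\alpha_\Lambda(\beta)=1+\frac{\beta\gamma}{\beta+\gamma},\qquad \gamma=\min\{\beta,\Lambda-1\}.\tag{1}$$
On any bounded range of curvatures, a nondecreasing factor $\alpha$ with $\alpha(0)=1$ can be learned independently of $m$ if and only if $\alpha\ge\alpha_\Lambda$ throughout the range. If the learner also pays for its reuse decisions, the threshold is $\min\{1+\beta,\Lambda\}$.

**(3) A Phase Transition:** The factor $\alpha_{\rm RG}(\beta)=1+\beta/2+\beta^2/6+\cdots$ has exactly the critical slope at zero. Any smaller slope restores the full $\sqrt m$ dependence, up to logarithms.

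| Benchmark | Offline suboptimality | Regret |
|---|---|---|
| $\alpha_{\rm RG}$, in [1] | $\tilde O(\sqrt{m/n})$ | $\tilde O(\sqrt{mT})$ |
| $\alpha_{\rm RG}$, here | $\Theta(\sqrt{k/n})$ | $\Theta(\sqrt{kT})$ |
| $1+s\beta$, $s\ge1/2$ | $\Theta(\sqrt{k/n})$ | $\Theta(\sqrt{kT})$ |
| $1+s\beta$, $0\le s<1/2$ | $\tilde\Theta(\sqrt{m/n})$ | $\tilde\Theta(\sqrt{mT})$ |

The table assumes fully observed logs, $m\ge4k$ and $n,T\ge k$. The last two rows assume bounded curvature, and the last row assumes $n,T\ge m$.

### B. Related Work

**Learning to Cache.** Exact-match LLM caching with unknown parameters is studied in [2], [3], with bounds that depend on $m$. The closest work is [1], whose loss and regret we adopt. Its continuous [4] and multi-turn [5] extensions keep the benchmark $\alpha_{\rm RG}$ and pay for the size of a net of the query space. The latter also charges for the reuse rule actually deployed, which motivates Theorem 4.

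**Curvature.** The factor $\alpha_{\rm RG}$ is due to Il'ev [6]. Sviridenko, Vondrák and Ward [7] get arbitrarily close to $1+\beta/e$ with known parameters. Since $1/e<1/2$, our results show that learning against their factor must cost $\tilde\Omega(\sqrt m)$. Additive surrogates are standard under curvature assumptions [7], [8]. A tight curvature threshold for a different problem, optimizing from sampled set values, appears in [9].

**Analytical Tools.** The constant $\sqrt2$ comes from the star inequality of Fekete and Meijer [10]. Moment matching is the usual route to lower bounds for nonsmooth functionals [11], [12]. The one-sided priors in Lemma 7 are a version of those used for testing positivity [13], [14]. Our online confidence radius adapts MOSS [15]. We prove the forms of these tools that we need.

## II. System Model

### A. Queries, Costs and Loss

There is a set $Q$ of $m$ queries and a cache size $1\le k<m$. Query $q$ has an unknown arrival probability $p(q)>0$. Its serving costs are i.i.d. in $[0,1]$ with unknown mean $c(q)>0$. A known distance $d$ satisfies $d(q,q)=0$ and $d(q,u)>0$ for $q\ne u$. Without the last condition the curvature below is infinite. With $d(q,M)=\min_{u\in M}d(q,u)$ and $d(q,\emptyset)=\infty$, the loss of a cache $M$ is
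$$\ell(M)=\sum_{q\in Q}p(q)\min\{c(q),d(q,M)\}.$$
Let $M^*$ be an optimal cache of size $k$ and $\ell^*=\ell(M^*)$. We write $\ell_S$ for the sum restricted to $q\in S$. For any per-query quantity $f$, we write $f(S)=\sum_{q\in S}f(q)$.

### B. Curvature and Benchmarks

Let $r(q)=d(q,Q\setminus\{q\})$, and define
$$w(q)=p(q)c(q),\qquad g(q)=p(q)\min\{c(q),r(q)\},\qquad G(q)=\ell(\emptyset)-\ell(\{q\}).$$
Since $g(q)=\ell(Q\setminus\{q\})-\ell(Q)$, the parameter $\beta$ of [1, Theorem 1] is $\max_qG(q)/g(q)-1$. We call it the curvature. In particular,
$$g\le w\le G\le(1+\beta)g.\tag{2}$$

A *benchmark* is a nondecreasing function $\alpha$ with $\alpha(0)=1$. The suboptimality of $M$ is $\ell(M)-\alpha(\beta)\ell^*$. The condition $\alpha(0)=1$, which $\alpha_{\rm RG}$ satisfies, asks for asymptotic optimality when the problem reduces to exact-match caching.

**Remark 1 (Distance Classes).** We index the three classes of distances by $\Lambda$, as in (1). The Euclidean class allows any dimension. The arbitrary class requires neither symmetry nor the triangle inequality.

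## III. Approximation by Sorting with Known Parameters

For each query $v$ and radius $x\in[0,c(v))$, consider the *ball* $\{u:d(v,u)\le x\}$ with center $v$, and give it mass $p(v)\,dx$. All lemmas are proved in the Appendix.

**Lemma 1 (Ball Representation).** *The loss $\ell(M)$ is the mass of the balls that miss $M$. The balls containing $u$ have mass $G(u)$, and those equal to $\{u\}$ have mass $g(u)$. Moreover,*
$$g(Q\setminus M)\le\ell(M)\le(1+\beta/2)\,g(Q\setminus M).$$

**Theorem 1 (Approximation Guarantee).** *The $k$ queries with the largest $g$ form a cache of loss at most $(1+\beta/2)\ell^*\le\alpha_{\rm RG}(\beta)\ell^*$.*

*Proof.* This cache minimizes $g(Q\setminus M)$. Apply both sides of Lemma 1. ∎

Sorting suits learning because estimation errors matter on at most $2k$ queries. Given estimates $\hat p(q)\ge0$ and $\hat c(q)\in[0,1]$, define for each query
$$\hat g=\hat p\min\{\hat c,r\},\qquad \xi^+=|\hat p-p|+p(\hat c-c)_+,\qquad \xi^-=|\hat p-p|+p\,\mathbb I\{\hat c<r\}(c-\hat c)_+.$$

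**Lemma 2 (Sensitivity of Sorting).** *If $\hat M$ consists of the $k$ queries with the largest $\hat g$, then*
$$\ell(\hat M)\le(1+\beta/2)\big[\ell^*+\xi^-(M^*\setminus\hat M)+\xi^+(\hat M\setminus M^*)\big],\tag{3}$$
$$\ell(\hat M)\le(1+\beta)\big[\ell^*+\hat g(Q\setminus M^*)\big]+\xi^-(M^*\setminus\hat M).\tag{4}$$

In (4) the error is not multiplied by the curvature. This will make our bounds against $\alpha_{\rm RG}$ uniform in $\beta$.

## IV. Offline Learning with Unknown Parameters

### A. Offline Learning Setup

The learner sees $n$ independent records. Each contains a query $q\sim p$ and reveals its cost with probability $\nu(q)>0$, independently of the cost's value. Let
$$V_k=\max_{|S|\le k}\sum_{q\in S}\frac1{\nu(q)}.$$

Fix a distance class and a curvature bound $B\ge1$. Let $\mathfrak R_n(\alpha,m)$ be the minimax expected suboptimality of randomized learners over instances in this class with $m$ queries, $\beta\le B$ and $\nu\equiv1$.

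### B. Algorithm Design

Let $\hat p$ be the empirical frequencies and $\hat c$ the empirical mean costs, with $\hat c(q)=0$ if no cost of $q$ was revealed.

**Algorithm 1 (`Sort-SC`).** Return the $k$ queries with the largest $\hat g$.

**Algorithm 2 (`Head-SC`).**

1. Set $A=\lceil3(1+B)\rceil$. Let the *head* $H$ consist of the $\min\{m,(A+4)k\}$ queries with the largest $\hat g$, and let $L=Q\setminus H$.
2. Return a minimizer, over all $M\subseteq Q$ with $|M|\le k$, of
$$\hat F(M)=\sum_{q\in H}\hat p(q)\min\{\hat c(q),d(q,M)\}+\hat g(L\setminus M).$$

`Sort-SC` runs in polynomial time. `Head-SC` uses exhaustive search and serves to locate the statistical threshold.

### C. Theoretical Results and Their Discussion

**Theorem 2 (Suboptimality Bounds).** *Let $n\ge1$.*

*(a) For any distance and any $\beta$, `Sort-SC` satisfies*
$$\mathbb E\,\ell(\hat M)\le(1+\beta/2)\big(\ell^*+4\sqrt{V_k/n}\big)\quad\text{and}\quad \mathbb E\,\ell(\hat M)\le\alpha_{\rm RG}(\beta)\ell^*+12\sqrt{V_k/n}.$$

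*(b) For $\Lambda\in\{\sqrt2,2\}$ and $\beta\le B$, `Head-SC` satisfies*
$$\mathbb E\,\ell(\hat M)\le\alpha_\Lambda(\beta)\ell^*+36(B+3)\sqrt{V_k/n}.$$

**Theorem 3 (Sharp Threshold).** *Fix any of the three classes and a benchmark $\alpha$.*

*(a) For $m\ge2k$ and $n\ge k$, we have $\mathfrak R_n(\alpha,m)\ge\frac1{64}\sqrt{k/n}$. If $\alpha\ge\alpha_\Lambda$ on $[0,B]$, then $\mathfrak R_n(\alpha,m)=\Theta_B(\sqrt{k/n})$.*

*(b) If $\alpha(b)<\alpha_\Lambda(b)$ for some $b\in(0,B]$, there is $c_0>0$ such that $\sup_m\mathfrak R_n(\alpha,m)\ge c_0$ for all $n$ and $k$.*

*(c) Let $\alpha(\beta)=1+s\beta$ with $0\le s<1/2$. Put $\epsilon=(1-2s)/6$ and $J=\lceil\ln(m/\epsilon)\rceil$. For $m\ge4k$,*
$$\frac{\epsilon^3}{144J^2}\min\Big\{1,\sqrt{\frac{Jm}{n}}\Big\}\le\mathfrak R_n(\alpha,m)\le4\sqrt{\frac mn}.$$

The loss $\ell$ of [1] prices a cache under the best reuse rule. Alternatively, the learner can be required to output the set $R$ of queries that it will serve from the cache, and be charged
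$$\ell^{\rm dep}=\sum_{q\in R}p(q)d(q,\hat M)+w(Q\setminus R).$$

**Theorem 4 (Threshold for the Deployed Loss).** *Parts (a) and (b) of Theorem 3 hold with $\ell^{\rm dep}$ in place of $\ell(\hat M)$ and $\min\{1+\beta,\Lambda\}$ in place of $\alpha_\Lambda(\beta)$.*

**Remark 2 (Discussion of Theorems 2–4).** The offline bound of [1] sums $1/\nu(q)$ over all $m$ queries and requires $n\gtrsim1/\min_qp(q)\nu(q)\ge m$. Theorem 2 sums over $k$ queries and has no such requirement. It is stated in expectation, whereas [1] gives a high-probability bound. For Euclidean embeddings with bounded curvature, a factor of $\sqrt2$ is achievable even for the deployed loss, at a rate free of both $m$ and the dimension. This is below $\alpha_{\rm RG}(\beta)$ once $\beta\ge2/3$.

### D. Suboptimality Analysis

Let $\xi=|\hat p-p|+p|\hat c-c|$ and $D=\max_{|S|\le k}\xi(S)$. Then $\xi^\pm\le\xi$, and for every query and every $x\in[0,\infty]$,
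$$|\hat p\min\{\hat c,x\}-p\min\{c,x\}|\le\xi.\tag{5}$$

**Lemma 3 (Estimation Error).** *We have $\mathbb ED\le2\sqrt{V_k/n}$ and $\mathbb E\hat g(q)\le g(q)$. If $\nu\equiv1$, then $\mathbb E\xi(Q)\le2\sqrt{m/n}$.*

Geometry enters through the next lemma. On queries with small scores, no cache saves much more than a factor of $\Lambda$.

**Lemma 4 (Light Queries).** *Let $\Lambda\in\{\sqrt2,2\}$, $L\subseteq Q$ and $\Gamma=\max\{g(S):S\subseteq L,\ |S|\le k\}$. For every $|M|\le k$,*
$$w(L)\le\Lambda\,\ell_L(M)+(1+\beta)\Gamma.$$

*Proof of Theorem 2.* (a) The first bound follows from (3) and Lemma 3. It implies the second when $\beta\le4$. For $\beta>4$, inequality (4) and Lemmas 1 and 3 give
$$\mathbb E\ell(\hat M)\le2(1+\beta)\ell^*+2\sqrt{V_k/n},$$
and $2(1+\beta)\le\alpha_{\rm RG}(\beta)$ in this range.

(b) Write $\ell=F+\mathrm{ex}$, where
$$F(M)=\ell_H(M)+g(L\setminus M),\qquad \mathrm{ex}(M)=\ell_L(M)-g(L\setminus M).$$
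Thus $\mathrm{ex}(M)$ is the mass of the non-singleton balls that are centered in $L$ and miss $M$. Put $\mathcal E=(2A+10)D$. By (5) and the choice of $\hat M$,
$$F(\hat M)-F(M^*)\le2\xi(H)+\xi(\hat M\triangle M^*)\le\mathcal E.\tag{6}$$
If $L=\emptyset$ or $\beta=0$, then $\mathrm{ex}\equiv0$ and (6) suffices. Otherwise we bound $\Delta=\mathrm{ex}(\hat M)-\mathrm{ex}(M^*)$ in two ways.

First,
$$\Delta\le\mathrm{ex}(\emptyset)-\mathrm{ex}(M^*)\le\gamma\big(\ell_L(M^*)+A\Gamma\big).\tag{7}$$
Indeed, $\mathrm{ex}(\emptyset)=w(L)-g(L)$. If $\gamma=\beta$, this is at most $\beta g(L)\le\beta(\ell_L(M^*)+\Gamma)$. If $\gamma=\Lambda-1$, Lemma 4 bounds it by $\mathrm{ex}(M^*)+\gamma\ell_L(M^*)+(1+\beta)\Gamma$, and $1+\beta\le\gamma A$ because $\gamma>1/3$.

Second, a ball counted in $\mathrm{ex}(\hat M)$ but not in $\mathrm{ex}(M^*)$ contains some $u\in M^*\setminus\hat M$. The non-singleton balls containing $u$ have mass $G(u)-g(u)\le\beta g(u)$. Hence
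$$\Delta\le\beta\,g(M^*\setminus\hat M).\tag{8}$$

The head queries used by neither cache will absorb the terms in $\Gamma$. Let $U=H\setminus(\hat M\cup M^*)$, so $|U|\ge(A+2)k$. By the choice of $H$ and (5), every $k$-subset $S$ of $H$ has $g(S)\ge\Gamma-2D$. Therefore
$$(A+2)\Gamma\le g(U)+\mathcal E.\tag{9}$$
Also, (6) gives $\ell_H(\hat M)\le\ell_H(M^*)+\Gamma+\mathcal E$, and so
$$g(M^*\setminus\hat M)+g(U)\le g(H\setminus\hat M)+\Gamma\le\ell_H(M^*)+2\Gamma+\mathcal E.\tag{10}$$

Divide (7) by $\gamma$ and (8) by $\beta$, add them, and apply (10) and then (9):
$$\Big(\frac1\beta+\frac1\gamma\Big)\Delta\le\ell^*+(A+2)\Gamma-g(U)+\mathcal E\le\ell^*+2\mathcal E.$$
Since $\beta\gamma/(\beta+\gamma)\le1$, we get $\ell(\hat M)\le\ell^*+\mathcal E+\Delta\le\alpha_\Lambda(\beta)\ell^*+3\mathcal E$. Lemma 3 and $A\le3B+4$ finish the proof. ∎

*Proof of the upper bounds in Theorems 3 and 4.* The upper bound in Theorem 3(a) is Theorem 2 with $V_k=k$. For Theorem 3(c), minimize the plug-in loss. By (5), its minimizer has loss at most $\ell^*+2\xi(Q)$.

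For Theorem 4 with $\Lambda=\infty$, cache the $k$ queries with the largest $\hat p\hat c$ and take $R=\hat M$. By (5) and (2),
$$\ell^{\rm dep}\le w(Q\setminus M^*)+2D\le(1+\beta)\ell^*+2D.$$

For $\Lambda\le2$, run `Head-SC` and take $R=\hat M\cup\{q\in H:d(q,\hat M)<\hat c(q)\}$. A wrong reuse decision on $q\in H$ costs at most $\xi(q)$, so
$$\ell^{\rm dep}\le F(\hat M)+\xi(H)+\mathrm{ex}(\emptyset)\le\ell^*+2\mathcal E+\mathrm{ex}(\emptyset)-\mathrm{ex}(M^*).$$
Either $\mathrm{ex}\equiv0$, or (7), (9) and $g(U)\le\ell_H(M^*)$ bound the last difference by $\gamma(\ell^*+\mathcal E)$. Thus $\ell^{\rm dep}\le(1+\gamma)\ell^*+3\mathcal E$, and $1+\gamma=\min\{1+\beta,\Lambda\}$. ∎

The lower bounds are proved in Section VI.

## V. Online Learning with Unknown Parameters

### A. Online Learning Setup

In round $t$ the learner holds a cache $M_t$ and receives $q_t\sim p$. It observes a cost only if it sends $q_t$ to the LLM. As in the algorithm of [1], filling the cache is charged but supplies no samples. With $M_0=\emptyset$, the regret of [1] is
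$$\mathrm{Reg}_\alpha(T)=\mathbb E\sum_{t=1}^T\big[\ell(M_t)+c(M_t\setminus M_{t-1})\big]-T\alpha(\beta)\ell^*.$$

### B. Algorithm Design

Let $\rho(j,N)=\sqrt{2\ln(eN/j)/j}$ for $1\le j\le N$.

**Algorithm 3 (`LCB-Sort-SC`).** Split time into blocks $0,1,\dots$ of length $\tau=\lceil\sqrt{kT}\rceil$, the last possibly shorter. In block 0, keep the cache empty and call the LLM on every arrival. In each block $i\ge1$:

1. For each $q$, let $N$ be its number of past arrivals, $j$ its number of observed costs, and $\bar C_j$ their mean. Set $\hat p(q)=N/(i\tau)$ and $\hat c(q)=(\bar C_j-\rho(j,N))_+$, with $\hat c(q)=0$ if $j=0$.
2. Hold the cache $\hat M_i$ of the $k$ queries with the largest $\hat g$.
3. Call the LLM on an arrival $q$ exactly when $\hat c(q)<d(q,\hat M_i)$.

Step 3 is the optimistic serving rule of [1] with a different radius. No other exploration is used.

### C. Theoretical Result and Its Discussion

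**Theorem 5 (Regret Bounds).** *For any distance, `LCB-Sort-SC` satisfies*
$$\mathrm{Reg}_{1+\beta/2}(T)\le(23+10\beta)\sqrt{kT}\qquad\text{and}\qquad\mathrm{Reg}_{\alpha_{\rm RG}}(T)\le83\sqrt{kT}.$$
*For every benchmark $\alpha$, the minimax regret over a distance class with $\beta\le B$ is at least $T\,\mathfrak R_T(\alpha,m)$ and at most $O(\sqrt{mT})$.*

**Remark 3 (Discussion of Theorem 5).** Together with Theorem 3, this gives the regret column of the table. The bound of [1] improves by a factor of order at least $\sqrt{m/k}$, and only the constant can be improved further. The algorithm refreshes its cache at most $\sqrt{T/k}$ times. For very large $T$ this exceeds the $O(m\log\log T)$ switches of [1], but all switching costs are included in the bound.

### D. Regret Analysis

**Lemma 5 (Maximal Inequalities).** *Let $\bar C_j$ be the running means of i.i.d. $[0,1]$ variables with mean $c$. Define*
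$$Z_N=\max_{1\le j\le N}\big(|\bar C_j-c|-\rho(j,N)\big)_+,\qquad Y=\sup_{j\ge1}\big(\bar C_j-j^{-1/2}\big)_+,$$
*with $Z_0=0$. Then $\mathbb EZ_N^2\le2/(N+1)$ and $\mathbb EY\le8c$.*

*Proof of Theorem 5.* Draw each query's sequence of observed costs in advance, independently of the arrivals. Block 0 and all switching costs together contribute at most $\tau+kT/\tau\le3\sqrt{kT}$. Let $\tau_i$ be the length of block $i$. We claim that
$$W:=\mathbb E\sum_{i\ge1}\tau_i\big[\xi_i^-(M^*\setminus\hat M_i)+\xi_i^+(\hat M_i\setminus M^*)\big]\le20\sqrt{kT}.\tag{11}$$

Fix a query and drop it from the notation. Let $N_i$ and $j_i$ be its counts at the start of block $i$, and let $\bar N$ be its total number of arrivals. Put $\psi(0)=1$, $\psi(j)=\min\{1,2\rho(j,\bar N)\}$ and $\zeta_i=|\hat p_i-p|+pZ_{N_i}$. Then
$$\xi_i^+\le\zeta_i,\qquad \xi_i^-\le\zeta_i+p\,\mathbb I\{\hat c_i<r\}\psi(j_i).$$

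Since $N_i$ is binomial, $\mathbb E[1/(N_i+1)]\le1/(i\tau p)$. Lemma 5 therefore gives $\mathbb E\zeta_i^2\le6p/(i\tau)$. By Cauchy–Schwarz, $\mathbb E\zeta_i(M^*\triangle\hat M_i)\le\sqrt{12k/(i\tau)}$. Summing over blocks, the $\zeta$ terms contribute at most $7\sqrt{kT}$ to $W$.

The remaining terms involve only queries $q\in M^*$. If $q\notin\hat M_i$ and $\hat c_i<r$, then $\hat c_i<d(q,\hat M_i)$, so every arrival of $q$ in block $i$ reveals a cost. The conditional mean of $n_i=j_{i+1}-j_i$ is then $\tau_ip$. Hence $q$ contributes at most $\mathbb E\sum_in_i\psi(j_i)$. As $\psi$ is nonincreasing with values in $[0,1]$,
$$\sum_in_i\psi(j_i)\le\sum_in_i\psi(j_{i+1})+\max_in_i\le\sum_{j=1}^{\bar N}\psi(j)+\max_in_i.$$
Comparison with an integral and Jensen's inequality give
$$\sum_{j=1}^{\bar N}\psi(j)\le4\sqrt{2\bar N}\int_0^1\sqrt{1-2\ln v}\,dv\le10\sqrt{\bar N}.$$
The arrival counts of $q$ in the blocks have means at most $p\tau$ and total variance at most $pT$, so $\mathbb E\max_in_i\le p\tau+\sqrt{pT}$. Thus $q$ contributes at most $p\tau+11\sqrt{pT}$. The sum over $M^*$ is at most $13\sqrt{kT}$, which proves (11).

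Now (3) gives the first regret bound, and hence the second for $\beta\le6$. For larger $\beta$, note that $\hat c_i\le Y$ and that $Y$ is independent of $\hat p_i$. Lemma 5 gives $\mathbb E\hat g_i\le p\min\{8c,r\}\le8g$. By (4), the regret relative to $9(1+\beta)\ell^*$ is at most $23\sqrt{kT}$. Finally, $9(1+\beta)\le\alpha_{\rm RG}(\beta)$ for $\beta\ge6$.

For the lower bound, an offline learner with $T$ fully observed records can simulate any online algorithm and return $M_t$ for a uniformly random $t$. Its expected suboptimality is at most $\mathrm{Reg}_\alpha(T)/T$.

For the general upper bound, call the LLM on every arrival, which this regret permits. Install the plug-in minimizer after rounds $k,2k,4k,\dots$. The cache installed after round $t$ contributes at most $k+4\sqrt{mt}\le5\sqrt{mt}$, and these terms sum to $O(\sqrt{mT})$. ∎

## VI. Hard Instances

### A. Hubs and Rivals

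The construction offers two kinds of cache entries. A *rival* is slightly more popular than a *hub*. A hub has many rare neighbors, and it is the better entry if enough of them are expensive.

Fix $b>0$ and $\epsilon\in(0,1/6]$. In this section $\gamma=\min\{b,\Lambda-1\}$ and $\eta=\epsilon\min\{b,1\}$. Choose a radius $0<r\le1/(1+\gamma)$, a number $\lambda>0$ and an integer $N\ge\lambda(1+\gamma)$. With $x$ a normalizing constant, the queries are:

- $k$ hubs, each of probability $x$;
- $k$ rivals, each of probability $(1+\eta)x$;
- $N$ leaves for each hub, each of probability $\lambda x/N$;
- fewer than $k$ fillers, each of probability $\eta x$.

A leaf is at distance $r$ from its hub. Leaves of the same hub are at mutual distance $\Lambda r$, or $1$ if $\Lambda=\infty$. All other distances are at least 1. In the Euclidean class, place the leaves along orthogonal directions from widely separated hubs. In the metric class, use star metrics.

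All costs are Bernoulli, and non-leaves have mean cost $r$. A leaf either is *high*, with mean cost $(1+\gamma)r$, or has mean cost at most $r$. Let $\theta_u$ be the fraction of high leaves at hub $u$, let $\bar\theta$ be the average of these fractions, and put $a=xr$.

Every non-singleton ball consists of a high leaf and its hub. Hence a hub has $g(u)=a$ and $G(u)=a(1+\gamma\lambda\theta_u)$, a high leaf has $G=(1+\gamma)g$, and every other query has $G=g$. So $\beta=0$ if no leaf is high, and $\beta\le b$ if $\gamma\lambda\theta_u\le b$ for all $u$. Let $M_{\rm hub}$ be the set of hubs.

**Lemma 6 (Reduction to Testing).** *Suppose that $\alpha(b)-1\le(1-6\epsilon)\frac{b\gamma}{b+\gamma}$, and that priors $\pi_0,\pi_1$ on the leaf costs satisfy the following.*

1. *Under $\pi_0$, no leaf is high.*
2. *Under $\pi_1$, almost surely $\gamma\lambda\theta_u\le b$ for all $u$ and $\ell(M_{\rm hub})\le ka(1+b/\gamma+2\eta)$. Also $\mathbb E[\gamma\lambda\bar\theta]\ge(1-\epsilon)b$.*
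3. *The two induced laws of the dataset are within total variation distance $\epsilon$.*

*Then every learner has expected suboptimality at least $ka\epsilon\eta$ on some instance with $\beta\le b$.*

**Lemma 7 (One-Sided Moment Matching, after [13], [14]).** *For $\epsilon\in(0,1]$ and an integer $J\ge1$, there are $z\in[\epsilon/(2J^2),\epsilon/J^2]$ and probability measures $\sigma_0$ on $[-2,0]$ and $\sigma_1$ on $[-2,0]\cup\{z\}$ that share their first $J$ moments and satisfy $\sigma_1(\{z\})\ge1-\epsilon$.*

### B. Lower Bound Analysis

*Proof of Theorem 3(b).* Choose $\epsilon$ so that the inequality on $\alpha(b)$ in Lemma 6 holds. Use no fillers, and set
$$r=\frac1{1+\gamma},\qquad \theta=\frac1{\lceil2(1+\gamma)\rceil},\qquad \lambda=\frac b{\gamma\theta}\ge2.$$
Let $N$ be a large multiple of $1/\theta$. Under $\pi_1$, a uniformly random set of $\theta N$ leaves at each hub is high, and the other leaves have mean cost $r\eta/\lambda$. Under $\pi_0$, every leaf has mean cost
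$$\bar c=\theta(1+\gamma)r+(1-\theta)r\eta/\lambda\le r.$$
Condition 1 holds. So does condition 2, since $\gamma\lambda\theta=b$ and $\ell(M_{\rm hub})\le ka(1+\eta)+ka(b/\gamma+\eta)$.

Fix $n$ and $k$, and let $N\to\infty$. The probability that some leaf arrives twice tends to zero. Under $\pi_1$, the types of at most $n$ distinct leaves converge in total variation to independent types. Their observed costs therefore converge to independent Bernoulli$(\bar c)$ variables, which is their law under $\pi_0$. So condition 3 holds for large $N$. Lemma 6 gives the bound $c_0=r\epsilon\eta/(2+\eta+\lambda)$, which depends on neither $n$ nor $k$. ∎

*Proof of the lower bound in Theorem 3(c).* Take $z,\sigma_0,\sigma_1$ from Lemma 7 and set
$$h=\tfrac1{18}\min\{1,\sqrt{Jm/n}\},\qquad b=2hz,\qquad r=\tfrac12,\qquad\lambda=1,\qquad N=\lfloor m/k\rfloor-2.$$
Add fillers to reach exactly $m$ queries. Since $b\le1/9<\sqrt2-1$, we have $\gamma=b$ and $N\ge2\ge\lambda(1+\gamma)$. Also $\alpha(b)-1=(1-6\epsilon)b/2$, as Lemma 6 requires. We have $kx\in[1/4,1/3]$ and $kN\ge2m/5$. Thus $ka\ge1/8$, and each leaf has probability at most $1/m$.

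Under $\pi_i$, give the leaves independent mean costs $\frac12+hZ$ with $Z\sim\sigma_i$. A leaf is high exactly when $Z=z$. The leaves contribute at most $ka$ to $\ell(M_{\rm hub})$, and the rivals and fillers at most $ka(1+2\eta)$. So conditions 1 and 2 hold.

For condition 3, condition on the arrivals, whose law is the same under both priors. The observations at different leaves are then independent. Suppose a leaf arrives $t$ times, and code its costs as signs $y_1,\dots,y_t$. Their density with respect to the uniform distribution is
$$\mathbb E\prod_{l=1}^t(1+2hZy_l)=\sum_{S\subseteq[t]}\mathbb E\big[(2hZ)^{|S|}\big]\prod_{l\in S}y_l.$$
The coefficients with $|S|\le J$ agree under the two priors, and $|2hZ|\le4h$. By Cauchy–Schwarz and Parseval, the squared total variation distance at this leaf is at most $\sum_{j>J}\binom tj(16h^2)^j$.

Now $\mathbb E\binom tj\le(n/m)^j/j!$ and $16h^2n/m\le J/e^3$. The expected squared distance is therefore at most $\sum_{j>J}e^{-2j}\le e^{-2J}$. Summing the expected distances over the leaves gives at most $me^{-J}\le\epsilon$. Lemma 6 yields suboptimality at least $\epsilon^2b/8\ge\epsilon^3h/(8J^2)$. ∎

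*Proof of the lower bound in Theorem 3(a).* This is a standard Assouad argument. Let all distances equal 1, so the instance is Euclidean and $\beta=0$. Form $k$ pairs of queries, each query having the same probability $x\in[1/(4k),1/(2k)]$. Give any other queries probability at most $x$ and mean cost $1/4$.

Put $\delta=\frac18\sqrt{k/n}$. Independently in each pair, a uniformly random member is expensive, with Bernoulli$(\frac12+\delta)$ costs. The other has Bernoulli$(\frac12-\delta)$ costs. Swapping one pair changes the law of the data by Kullback–Leibler divergence at most $2nx\cdot\frac{64}3\delta^2\le\frac13$, and hence by total variation at most $\frac12$. For each paired query $q$ it follows that
$$\Pr[q\in\hat M\text{ and }q\text{ is expensive}]\le\tfrac12\Pr[q\in\hat M]+\tfrac18.$$
Summing over $q$, the learner misses at least $k/4$ expensive queries in expectation. Each miss costs at least $2x\delta$, for a total of at least $\delta/8$. ∎

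*Proof of the lower bounds in Theorem 4.* Part (a) follows from $\ell^{\rm dep}\ge\ell(\hat M)$.

For part (b), suppose $\alpha(b)<1+\gamma$. Use only hubs and leaves, with $\lambda=1$ and $r=1/(1+\gamma)$. Make each leaf independently high, with cost 1, with probability $r$. Otherwise give it a small mean cost $\delta\le r$. Then $\beta\le b$ always, and $\mathbb E\ell^*\le\mathbb E\ell(M_{\rm hub})\le(r^2+\delta)/2$.

Given the data, a leaf that is neither observed nor cached has expected cost at least $r$ and is at distance at least $r$ from the cache. Hence
$$\mathbb E\ell^{\rm dep}\ge\frac r2\Big(1-\frac{n+k}{kN}\Big).$$
As $N\to\infty$, the resulting lower bound on the suboptimality tends to $\frac12\big(r-\alpha(b)(r^2+\delta)\big)$. This is positive for small $\delta$, because $\alpha(b)r<1$. ∎

## VII. Conclusion and Future Directions

Against the benchmark of [1], the statistical cost of semantic caching is governed by the cache size alone. The approximation factor can be lowered exactly to the curve (1) before the number of queries must enter. Two questions remain open: whether the Euclidean and metric curves can be attained in polynomial time, and what the exact logarithmic factor is below the critical slope.

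## VIII. Appendix

*Proof of Lemma 1.* The ball with center $v$ and radius $x$ misses $M$ exactly when $x<d(v,M)$. It is a singleton exactly when $x<r(v)$. Integrating gives the three identities.

The singleton balls that miss $M$ have mass $g(Q\setminus M)$. Every other ball that misses $M$ contains at least two points of $Q\setminus M$. These balls therefore have mass at most $\frac12\sum_{u\notin M}(G(u)-g(u))\le\frac\beta2g(Q\setminus M)$. ∎

*Proof of Lemma 2.* Fix a query. The definitions give $\hat g-g\le\xi^+$. Let $t=\min\{1,\min\{\hat c,r\}/\min\{c,r\}\}$. If $\hat c\ge r$ then $t=1$, and otherwise $t\ge\min\{1,\hat c/c\}$. Hence
$$(w/g)\,\hat g\ge\hat pct\ge pct-|\hat p-p|\ge w-\xi^-.$$
By (2), this implies both $g-\hat g\le\xi^-$ and $w\le(1+\beta)\hat g+\xi^-$.

Since $\hat g(M^*\setminus\hat M)\le\hat g(\hat M\setminus M^*)$, we get
$$g(Q\setminus\hat M)\le g(Q\setminus M^*)+\xi^-(M^*\setminus\hat M)+\xi^+(\hat M\setminus M^*),$$
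and Lemma 1 gives (3).

For (4), start from $\ell(\hat M)\le w(Q\setminus M^*)+w(M^*\setminus\hat M)$. The first term is at most $(1+\beta)\ell^*$. The second is at most $(1+\beta)\hat g(\hat M\setminus M^*)+\xi^-(M^*\setminus\hat M)$. ∎

*Proof of Lemma 3.* Given $j\ge0$ observed costs of $q$, the mean squared error of $\hat c(q)$ is at most $1/(j+1)$. Since $j\sim\mathrm{Bin}(n,p\nu)$, we have $\mathbb E[1/(j+1)]\le1/(np\nu)$. Together with $\mathbb E(\hat p-p)^2\le p/n$, this gives $\mathbb E\xi^2\le4p/(n\nu)$.

By Cauchy–Schwarz, $D^2\le V_k\sum_q\nu(q)\xi(q)^2$, so $\mathbb ED^2\le4V_k/n$. The bound on $\xi(Q)$ follows in the same way. Finally, condition on the arrivals and on which costs were revealed. Then $\mathbb E\hat c\le c$, and Jensen's inequality gives $\mathbb E\hat g\le g$. ∎

*Proof of Lemma 4.* We first show that for any nonempty $S\subseteq Q$ and any $u\in Q$, some $v_0\in S$ satisfies
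$$\sum_{v\in S}p(v)d(v,v_0)\le\Lambda\sum_{v\in S}p(v)d(v,u).\tag{12}$$
For a metric, take the point of $S$ nearest to $u$ and use the triangle inequality.

The Euclidean case is the weighted form of the inequality of [10]. Replace $u$ by a point of the ambient space that minimizes the right side, and take it as the origin. If it lies in $S$, we are done. Otherwise the unit vectors $\tilde v=v/\|v\|$ satisfy $\sum_Sp(v)\tilde v=0$. Let $v_0$ have the least norm in $S$. Then
$$\|v-v_0\|\le\|v\|-\|v_0\|+\|v_0\|\,\|\tilde v-\tilde v_0\|.$$
Since $\sum_Sp(v)\|\tilde v-\tilde v_0\|^2=2p(S)$, Cauchy–Schwarz gives $\sum_Sp(v)\|\tilde v-\tilde v_0\|\le\sqrt2\,p(S)$. Summing the display and using $\|v_0\|p(S)\le\sum_Sp(v)\|v\|$ proves (12).

Now group the queries $v\in L$ with $c(v)>d(v,M)$ by their nearest point of $M$. For each nonempty group $S$, choose $v_0\in S$ by (12). Then
$$w(S)-\Lambda\ell_S(M)\le\sum_{v\in S}p(v)\big(c(v)-d(v,v_0)\big)\le G(v_0)\le(1+\beta)g(v_0).$$
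There are at most $k$ groups, and their points $v_0$ are distinct. Every other $v\in L$ contributes exactly $w(v)$ to $\ell_L(M)$. Summing proves the lemma. ∎

*Proof of Lemma 5.* For $u=1,2,4,\dots$, let $X_u=\max_{j\le2u}j|\bar C_j-c|$. The function $j\rho(j,N)$ increases on $[1,N]$. So if $|\bar C_j-c|-\rho(j,N)>y\ge0$ for some $j\in[u,2u)$ with $j\le N$, then $X_u>u\rho(u,N)+uy$. By Hoeffding's maximal inequality, this has probability at most $2(u/(eN))^2e^{-uy^2}$. Integrating against $2y\,dy$ and summing over $u\le N$ gives
$$\mathbb EZ_N^2\le\sum_{u\le N}\frac{2u}{e^2N^2}\le\frac1N\le\frac2{N+1}.$$

For $Y$, the inequality $(x-y)_+\le x^2/(4y)$ gives
$$Y\le c+\sum_u\frac{(X_u-\sqrt u)_+}u\le c+\sum_u\frac{X_u^2}{4u^{3/2}}.$$
Each cost has variance at most $c$, so Doob's inequality gives $\mathbb EX_u^2\le8uc$. Thus $\mathbb EY\le c+2c\sum_uu^{-1/2}\le8c$. ∎

*Proof of Lemma 6.* By Lemma 1, $\ell(M)\ge\ell(\emptyset)-G(M)$, with equality for $M_{\rm hub}$ and for the set of rivals $M_{\rm riv}$. Every non-hub has $G\le(1+\eta)a$. Let $X\in[0,1]$ be the fraction of hubs that the learner caches.

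Under $\pi_0$ we have $\beta=0$ and $\ell(\hat M)\ge\ell(M_{\rm riv})+ka\eta X$. The expected suboptimality is therefore at least $ka\eta\,\mathbb E_0X$.

Under $\pi_1$,
$$\ell(\hat M)\ge\ell(M_{\rm riv})-kabX=\ell(M_{\rm hub})+ka(\gamma\lambda\bar\theta-\eta-bX).$$
Since $\beta\le b$, $\gamma\le b$ and $\eta\le\epsilon$, condition 2 gives
$$\alpha(\beta)\ell^*-\ell(M_{\rm hub})\le(\alpha(b)-1)\ell(M_{\rm hub})\le(1-6\epsilon)(1+\eta)kab\le(1-5\epsilon)kab.$$
Using $\eta\le\epsilon b$ and then condition 3, the expected suboptimality is at least
$$kab(3\epsilon-\mathbb E_1X)\ge kab(2\epsilon-\mathbb E_0X).$$
The claim follows from $\pi_0$ if $\mathbb E_0X\ge\epsilon$, and from $\pi_1$ otherwise. ∎

*Proof of Lemma 7.* Let $y=\cosh(\sqrt\epsilon/J)$ and $z=y-1$, which lies in the stated range. Let $x_i=\cos(i\pi/J)$ for $0\le i\le J$, and let $a_i$ be the $i$-th Lagrange basis polynomial for these nodes, evaluated at $y$. Then $P(y)=\sum_ia_iP(x_i)$ for every polynomial $P$ of degree at most $J$, and $a_i$ has sign $(-1)^i$.

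Taking $P=1$ gives $\sum_ia_i=1$. Taking the Chebyshev polynomial of degree $J$ gives $\sum_i|a_i|=\cosh\sqrt\epsilon\le1+\epsilon$. The positive measures
$$\sum_{i\text{ even}}a_i\delta_{x_i}\qquad\text{and}\qquad\delta_y+\sum_{i\text{ odd}}|a_i|\delta_{x_i}$$
thus share their moments of orders $0,\dots,J$, and have total mass at most $1+\epsilon/2$. Normalize them and translate by $-1$. ∎
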